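# Subspace Distilled Sensing: Adaptive Sparse Recovery in Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive measurements are known to improve noisy sparse recovery when the signal is sparse in an orthonormal basis. This paper determines the corresponding guarantee for arbitrary dictionaries. For any $N$ atoms in $\mathbb R^n$, however coherent or ill-conditioned, a procedure called *subspace distilled sensing* estimates every $s$-sparse signal with mean squared error $O(s\sigma^2\log(eN/n))$. It uses the same sensing energy, and the same order of measurements, as conventional compressive sensing, whose error bound is $O(s\sigma^2\log(eN/s))$. The cost of not knowing the support thus depends only on the redundancy $N/n$, and bounded redundancy gives the oracle error $O(s\sigma^2)$. A matching lower bound holds for Gaussian dictionaries and all adaptive procedures. The main tool is a refinement step that discards subspaces instead of coordinates. It also yields a bound for arbitrary signal classes, and a method based on convex programming for well-conditioned dictionaries.**

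## I. Introduction

Let $D$ be an $n\times N$ matrix, $N\ge n$, with columns (atoms) $d_1,\dots,d_N$, and let $x\in\mathbb R^n$ be equal or close to a combination of $s$ atoms. We observe
$$y=Ax+w,\tag{1}$$
where the $w_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. An adaptive procedure may choose each row of $A$, possibly at random, after seeing the earlier observations. It must meet the energy budget $\mathbb E\|A\|_F^2\le n$ for every signal under consideration.

We will need very little from the dictionary. Call a family of subspaces $V_S\subseteq\mathbb R^n$, indexed by $S\subseteq\{1,\dots,N\}$, a *sparsity model* if
$$\dim V_S\le|S|,\qquad V_S\subseteq V_T\ \text{ whenever } S\subseteq T.\tag{2}$$
A dictionary gives $V_S=\operatorname{span}\{d_i:i\in S\}$. An injective analysis operator $\Omega\in\mathbb R^{N\times n}$ gives $V_S=\{v:\operatorname{supp}(\Omega v)\subseteq S\}$. Write
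$$\epsilon_s(x)=\min_{|S|\le s}\operatorname{dist}(x,V_S),\qquad \ell(s)=\log\frac{eN}{s},\qquad \Lambda=\log\frac{eN}{n}.$$

To *sense a subspace $H$ with precision $\tau$ and $m$ rows* will mean to take $A=\sqrt{\tau/m}\,G$, where the rows of $G$ are independent standard Gaussian vectors in $H$. This costs expected energy $\tau\dim H$. The following form of the usual compressive sensing (CS) guarantee is a standard consequence of model selection theory [2]. We include its proof in the Appendix.

**Lemma 1** (Conventional CS)**.** *Let $1\le k\le n$, and sense $H$ with precision $\tau$ and $\lceil10k\ell(k)\rceil$ rows. There is an estimate $\mathrm{CS}(H,k,\tau)$ such that, for all $x$ and all $1\le s\le k$,*
$$\mathbb E\|\mathrm{CS}(H,k,\tau)-P_Hx\|^2\le C\left(\epsilon_s(x)^2+\sigma^2s\ell(s)/\tau\right).$$

**Remark 1.** *Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $P_H$ for the orthogonal projector onto $H$, and $H\ominus W=H\cap W^\perp$. Unmarked norms are Euclidean or spectral.*

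With $H=\mathbb R^n$ and $\tau=1$, the error for an $s$-sparse signal is $O(s\sigma^2\ell(s))$. An oracle that knew the support would get $O(s\sigma^2)$ from the same data. For $D=I$, no fixed sensing matrix avoids the extra logarithm [3].

Haupt, Baraniuk, Castro and Nowak [1] called this logarithm the searching penalty, and showed that adaptivity can reduce it when $D=I$. Their compressive distilled sensing (CDS) procedure repeatedly discards coordinates and concentrates energy on the survivors. For very sparse signals of bounded dynamic range it has error $O(s\sigma^2\log\log\log n)$, and $O(s\sigma^2)$ if the amplitudes are large enough. Later work treated support recovery [4], [5] and structured supports [6], [7], again in orthonormal systems. Arias-Castro, Candès and Davenport [8] proved that the order $s\sigma^2$ cannot be improved for $D=I$. A separate line of work uses adaptivity to reduce the number of measurements, without an energy budget [9].

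Many signal models, however, rely on redundant and coherent dictionaries [10], and there the elimination of coordinates breaks down. Discarding half of the atoms may free no energy, since the rest may still span $\mathbb R^n$. Moreover, if $x$ is a multiple of the difference of two nearly parallel atoms, then both are nearly orthogonal to $x$, and neither will pass a correlation test. Even for a basis, changing variables by $D^{-1}$ can cost the squared condition number.

We show that adaptivity nevertheless replaces $\log(eN/s)$ by $\log(eN/n)$ in *every* sparsity model, and that no better general bound is possible. To our knowledge, no earlier result removes the searching penalty without assumptions on the dictionary. The closest statement we know is due to Maiti, Xu and Jamieson [11], who obtain a factor $\log(N/n)$ for choosing one good arm among $N$ in an $n$-dimensional linear bandit. That problem is analogous to $s=1$. Treating our $\binom Ns$ supports as separate candidates in that way would save one $\log n$ in total, whereas we save $s\log(n/s)$.

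Section II presents the procedure, and Section III states the upper and lower bounds. Section IV covers arbitrary signal classes and efficient computation. All proofs are in the Appendix.

## II. Subspace Distilled Sensing

Like CDS, the procedure alternates Gaussian measurements with refinement of a back-projection, and raises the precision as the search space shrinks. The new element is the refinement.

Let $K$ be a nonempty closed symmetric convex subset of a subspace $H$, and let $\Pi:H\to K$ be the nearest-point map. This map is 1-Lipschitz, and it is the gradient of the convex function $\frac12\|u\|^2-\frac12\operatorname{dist}(u,K)^2$. Hence its Jacobian $J(u)$ exists almost everywhere, and is symmetric with eigenvalues in $[0,1]$. The operation $\mathrm{Refine}(H,K,\tau,m)$ is defined as follows.

1. Sense $H$ with precision $\tau$ and $m$ rows, obtaining $G$ and $y$.
2. Independently draw $t$ uniform on $[0,1/2]$, $\zeta$ uniform on $[0,1]$, and $g$ standard Gaussian in $H$. Set
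$$u=t\,G^Ty/\|y\|+\sqrt{1-t^2}\,g.$$
3. Return the span $W$ of the eigenvectors of $J(u)$ with eigenvalue less than $\zeta$.

We call $W$ the *retained* subspace. If $K$ is a cube, $W$ is spanned by the coordinates at which $|u_i|$ exceeds a threshold. If $K=\{u\in H:\|D^Tu\|_\infty\le\gamma\}$, then $\Pi(u)$ is a LASSO residual, and $W$ is almost surely spanned by the projected atoms $P_Hd_i$ whose constraints are active [12]. For a general sparsity model we use
$$K_H(\lambda)=\left\{u\in H:\ |\langle u,v\rangle|\le\sqrt{\lambda|S|}\,\|P_Hv\|\ \text{ for all } S \text{ and all } v\in V_S\right\}.\tag{3}$$

The useful property of this step is that *the expected discarded part of the signal lies in a multiple of $K$*. The random threshold $\zeta$ makes $J(u)$ the mean of the projector onto $H\ominus W$. The random gain $t$ then integrates $J$ along the unknown signal direction, which returns values of $\Pi$. On the other hand, $W$ is small as soon as a Gaussian vector is typically within $o(\sqrt n)$ of $K$. The noise need not lie inside $K$, as standard denoising arguments require, and this is why $\lambda$ can be of order $\Lambda$.

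Several ingredients have precedents. Refinement by a lightly regularized LASSO was suggested, without analysis, in [1]. The derivative of an estimator guides sensing in the Bayesian scheme of [13]. We compute the trace of $J$ by Stein's identity [14], as in work on degrees of freedom [12]. Projecting a Gaussian vector onto a convex body of exponentially small measure is the basis of Rothvoss's discrepancy algorithm [15].

---

**Algorithm 1: Subspace distilled sensing (SDS).**

**Input:** sparsity model; sparsity bound $\bar s$; parameters $\alpha,\ \bar q,\ Q,\ \lambda_{j,p},\ m_{j,p},\ s_j$.

**Initialize:** $\widetilde x=\mathrm{CS}(\mathbb R^n,\bar s,\alpha)$ and $W_0=\widetilde x^{\perp}$.

**Distillation:** for $j=0,\dots,Q-1$:

- Set $H_{j,Q+1}=W_j$.
- For $p=Q,Q-1,\dots,0$, with $H=H_{j,p+1}$, set
$$H_{j,p}=H\ominus\mathrm{Refine}\big(H,K_H(\lambda_{j,p}),\alpha2^{j-p},m_{j,p}\big).$$
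- Set $W_{j+1}=W_j\ominus H_{j,0}$.

**Output:** Compute $\widetilde x_j=\mathrm{CS}(W_j,s_j,\alpha2^j)$ for $\bar q\le j\le Q$. Let $U$ be the span of $\widetilde x$ and the $\widetilde x_j$. Measure along an orthonormal basis of $U$, sharing energy $\alpha n$ equally. Return the least-squares estimate $\widehat x\in U$ from these last measurements.

---

One refinement loses an amount that depends on the size of the signal. The inner loop corrects this by refining the remainder again, with increasing precision. The space $W_{j+1}$ collects everything retained in that loop.

## III. Main Results

Fix $1\le\bar s\le n$, and put
$$M=\bar s\,\ell(\bar s),\qquad q(s)=\lceil\log_2(\ell(s)/\Lambda)\rceil,\qquad \bar q=q(\bar s),\qquad Q=q(1).$$
For $\bar q\le j\le Q$, let $s_j$ be the largest $s\le\bar s$ with $q(s)\ge j$. Take
$$\lambda_{j,p}=8(\Lambda+3j+3p),\qquad m_{j,p}=3+\left\lfloor C_1\min\left\{\frac{M}{(j+p+1)^3},\ \frac{n}{16^{j+p}}\right\}\right\rfloor,$$
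where $C_1$ is a large absolute constant and $\alpha$ is a small one.

**Theorem 1.** *Consider any sparsity model and any $x\in\mathbb R^n$. Algorithm 1 satisfies $\mathbb E\|A\|_F^2\le n$ and takes at most $C\bar s\log(eN/\bar s)$ measurements. Its output satisfies*
$$\mathbb E\|\widehat x-x\|^2\le C\min_{1\le s\le\bar s}\left\{\epsilon_s(x)^2+s\sigma^2\log\frac{eN}{n}\right\}.$$

Thus every basis, and every dictionary with $O(n)$ atoms, admits the oracle error $O(s\sigma^2)$. The same holds for images with $s$ nonzero finite differences, by taking $\Omega$ to be the discrete gradient with one extra row for the mean. There is no condition on signs, amplitudes or dynamic range. Exact sparsity is not required, and only an upper bound on $s$ is used. The number of adaptive rounds is $Q(Q+1)+3=O((\log\log n)^2)$.

The remaining logarithm is necessary, even for well-conditioned dictionaries.

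**Theorem 2.** *Let $D$ have i.i.d. $\mathcal N(0,1/n)$ entries, with $N\ge n$. With probability at least $1/2$, the following holds for all $1\le s\le n$. Every adaptive procedure that meets the energy budget, with any number of measurements, has*
$$\sup_{\|\theta\|_0\le s}\mathbb E\|\widehat x-D\theta\|^2\ge c\,\sigma^2\min\left\{n,\ s\log\frac{eN}{n}\right\}.$$

Since $A=I$ gives error $n\sigma^2$, the two theorems match. For all $n$, $N$ and $s$, the adaptive minimax risk for the hardest dictionary has order $\sigma^2\min\{n,s\log(eN/n)\}$.

## IV. Extensions and Conclusions

The refinement step does not depend on sparsity. Let $\mathcal X\subseteq\mathbb R^n$ be a closed set with at least two points, and define
$$\|u\|_*=\sup_{v\ne v'\in\mathcal X}\frac{\langle u,v-v'\rangle}{\|v-v'\|}.$$
Standard bounds for non-adaptive Gaussian sensing involve Gaussian widths such as $\mathbb E\|z\|_*$, where $z\sim\mathcal N(0,I)$ [16]. Adaptivity replaces this mean by quantiles far in the lower tail. Let $\gamma_j$ be the least number $\gamma\ge1$ with $\Pr(\|z\|_*\le\gamma)\ge\exp(-n4^{-j})$, and put
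$$\Gamma=\sum_{j\ge0}2^{-j/2}\gamma_j.\tag{4}$$

**Theorem 3.** *There is an adaptive procedure that meets the energy budget and has $\mathbb E\|\widehat x-x\|^2\le C\sigma^2\Gamma^2$ for all $x\in\mathcal X$.*

Gaussian concentration gives $\gamma_j\le\mathbb E\|z\|_*+C\sqrt{j+1}$, so $\Gamma$ is never larger than $C(1+\mathbb E\|z\|_*)$.

Algorithm 1 searches over supports, so it is not computationally efficient in general. Under a standard condition, convex programming suffices.

**Theorem 4.** *Suppose that $\|d_i\|\le1$ for all $i$, and that for some $\kappa\ge1$,*
$$\|h_S\|_1\le\kappa\sqrt s\,\|Dh\|+\tfrac12\|h_{S^c}\|_1\qquad\text{for all } h\in\mathbb R^N,\ |S|\le s.\tag{5}$$
*For each integer $T\ge1$ there is an adaptive procedure that meets the energy budget and has*
$$\mathbb E\|\widehat x-x\|^2\le C\kappa^2s\sigma^2\log(eN/n)+4^{-T}\|x\|^2$$
*for all $x=D\theta$ with $\|\theta\|_0\le s$. It uses $O(T\kappa^2s\log^4(eN))$ measurements on average. Apart from linear algebra, it solves only $O(T\log(en))$ LASSO or square-root LASSO problems.*

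Condition (5) holds with an absolute $\kappa$ when $D$ has restricted isometry constant $\delta_{2s}\le1/3$ [17, Thm. 6.13].

We have shown that, for the hardest dictionary, the searching penalty under adaptive sensing is the logarithm of the redundancy. Particular dictionaries may be easier. As in [1], energy is bounded in expectation. We have not optimized the constants, and we do not claim that the numbers of measurements or rounds are minimal. Whether Theorem 1 can be attained in polynomial time for all dictionaries remains open.

## V. Appendix

By rescaling $x$, we take $\sigma=1$ throughout.

### A. Lemmata

*Proof of Lemma 1:* Replace $x$ and $V_S$ by their projections onto $H$. This preserves (2) and does not increase $\epsilon_s(x)$. Let $B=G/\sqrt m$, so that we observe $Bx$ in white noise of variance $1/\tau$.

We use the following result of [2]. Given finitely many subspaces $F_i$ with weights satisfying $\sum_ie^{-t_i}\le1$, and a vector $f$ observed in this noise, a penalized least-squares fit $\widehat f\in\bigcup_iF_i$ has
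$$\mathbb E\|\widehat f-f\|^2\le C\min_i\{\operatorname{dist}(f,F_i)^2+(\dim F_i+t_i+1)/\tau\}.$$
Apply it, given $B$, to the spaces $BV_S$ with $1\le|S|\le k$ and weights $2|S|\ell(|S|)$. Write $\widehat f=B\widetilde x$ with $\widetilde x\in V_{\widehat S}$. If $v\in V_S$ attains $\epsilon_s(x)$, the triangle inequality gives
$$\mathbb E\big[\|B(\widetilde x-v)\|^2\mid B\big]\le C\big(\|B(x-v)\|^2+s\ell(s)/\tau\big).$$

Let $\xi$ be the least singular value of $B$ on the spaces $V_{S\cup S'}$ with $|S|,|S'|\le k$. These have dimension at most $m/2$, and there are at most $e^{2k\ell(k)}\le e^{m/2}$ of them. On each one, for $t\le1/(2e)$, the least singular value is at most $t$ with probability at most $(2et)^{m/2}$ [18, Prop. A.3]. Thus $\Pr(\xi\le t)\le(2e^2t)^{m/2}$, and $m\ge10$ gives $\mathbb E\xi^{-4}\le C$.

Finally, $\|\widetilde x-v\|\le\|B(\widetilde x-v)\|/\xi$ and $\mathbb E\|B(x-v)\|^4\le3\|x-v\|^4$. The claim follows by Cauchy–Schwarz. ∎

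For $K\subseteq H$, write $\delta(K)=\mathbb E\operatorname{dist}(z,K)^2$, with $z$ standard Gaussian in $H$. The next lemma is the central one.

**Lemma 2.** *Let $m\ge3$ and $W=\mathrm{Refine}(H,K,\tau,m)$. For every $x$,*
$$\mathbb E[P_{H\ominus W}\,x]\in8\left(\frac1{\sqrt\tau}+\frac{\|P_Hx\|}{\sqrt m}\right)K,\tag{6}$$
$$\mathbb E\dim W\le2\sqrt{(\delta(K)+m)\dim H}.\tag{7}$$

*Proof:* Assume $H\ne\{0\}$, and write $P_Hx=r\omega$ with $r\ge0$ and $\omega\in H$ a unit vector. The entries of $y$ are i.i.d. $\mathcal N(0,b^2)$, where $b^2=1+\tau r^2/m$. Put $\rho=r\sqrt{\tau/m}/b$ and $\chi=\|y\|/b$. Then $\rho<1$, and $\chi^2$ is chi-squared with $m$ degrees of freedom.

Given $y$, the vector $G\omega$ has law $\mathcal N(\rho y/b,(1-\rho^2)I)$. The part of $G$ orthogonal to $\omega$ is independent of $(y,G\omega)$. Consequently, in $H$,
$$u\mid(y,t)\ \sim\ \mathcal N\big(t\rho\chi\,\omega,\ I-t^2\rho^2\omega\omega^T\big).\tag{8}$$
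Averaging over $\zeta$ gives $\mathbb E[P_{H\ominus W}\mid u]=J(u)$.

We first prove (6), which is trivial if $r=0$. Condition on $\chi$. By (8), $u=u_\perp+\eta\omega$, where $u_\perp$ is standard Gaussian in $H\cap\omega^\perp$ and independent of $\eta$. The density of $\eta$ is $\bar p=2\int_0^{1/2}p_t\,dt$, where $p_t$ is the $\mathcal N(t\rho\chi,1-t^2\rho^2)$ density. Integrating the identity $\partial_tp_t=-\rho\chi\,p_t'-t\rho^2p_t''$ gives
$$\rho\chi\,\bar p'=2(p_0-p_{1/2})-2\int_0^{1/2}t\rho^2p_t''\,dt.$$
For a standard normal $Z$, we have $\|p_t''\|_{L^1}\le\frac43\mathbb E|Z^2-1|<2$. Hence $\|\bar p'\|_{L^1}\le9/(2\rho\chi)$.

Since $\Pi$ is Lipschitz and $\bar p$ has Gaussian tails, we may integrate by parts in $\eta$:
$$\mathbb E[J(u)\omega\mid\chi]=-\mathbb E_{u_\perp}\int\bar p'(\eta)\,\Pi(u_\perp+\eta\omega)\,d\eta\ \in\ \frac{9}{2\rho\chi}K.$$
The inclusion holds because $\Pi$ takes values in $K$, which is closed, convex and symmetric. Now multiply by $r$ and average over $\chi$. We have $r/\rho=\sqrt{m/\tau+r^2}$ and $\mathbb E\chi^{-1}\le(m-2)^{-1/2}\le\sqrt{3/m}$. Since $9\sqrt3/2<8$, this proves (6).

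For (7), let $f(u)=u-\Pi(u)$. Then $\|f(u)\|=\operatorname{dist}(u,K)$ and $\mathbb E\dim W=\mathbb E\operatorname{div}f(u)$. Let $\bar u$ and $\Sigma$ be the mean and covariance in (8), so that $\Sigma\succeq\frac34I$. Stein's identity, applied given $(y,t)$, and Cauchy–Schwarz yield
$$\mathbb E\operatorname{div}f(u)=\mathbb E\langle\Sigma^{-1}(u-\bar u),f(u)\rangle\le\sqrt{\tfrac43\dim H\cdot\mathbb E\operatorname{dist}(u,K)^2}.$$
By (8), we can realize $u$ as
$$u=z+\big[t\rho\chi+(\sqrt{1-t^2\rho^2}-1)\langle z,\omega\rangle\big]\omega,$$
with $z$ standard Gaussian and independent of $(t,\chi)$. Then $\mathbb E\|u-z\|^2\le m/4+1\le m$. Hence $\mathbb E\operatorname{dist}(u,K)^2\le2\delta(K)+2m$, and (7) follows. ∎

**Lemma 3.** *For every sparsity model, subspace $H$ and $\lambda>0$, we have $\delta(K_H(\lambda))\le12Ne^{-\lambda/8}$.*

*Proof:* Let $P_S$ project onto $P_HV_S$. Then $K_H(\lambda)$ consists of the $u\in H$ with $\|P_Su\|^2\le\lambda|S|$ for all $S$. Given $z$, let $T$ maximize $\|P_Tz\|^2-\lambda|T|$. For every $S$, monotonicity in (2) and the choice of $T$ give
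$$\|P_S(z-P_Tz)\|^2\le\|(P_{S\cup T}-P_T)z\|^2=\|P_{S\cup T}z\|^2-\|P_Tz\|^2\le\lambda|S|.$$
So $z-P_Tz\in K_H(\lambda)$, and the distance from $z$ to this set is at most $\|P_Tz\|$.

Comparison with the empty set gives $\|P_Tz\|^2\ge\lambda|T|$. Therefore
$$\mathbb E\,e^{\|P_Tz\|^2/8}\le\sum_S\mathbb E\,e^{\|P_Sz\|^2/4-\lambda|S|/8}\le\sum_S\big(\sqrt2e^{-\lambda/8}\big)^{|S|}\le\exp\big(\sqrt2Ne^{-\lambda/8}\big).$$
Jensen's inequality and $8\sqrt2<12$ finish the proof. ∎

The lower bound rests on the difficulty of locating a single atom.

**Lemma 4.** *There is $c_1>0$ such that, for $\mu^2=c_1\Lambda$, the Gaussian dictionary has the following property with probability at least $3/4$. Let $x=\mu d_\iota$, with $\iota$ uniform on $\{1,\dots,N\}$. If a procedure always has $\|A\|_F^2\le10n$, and outputs a list $\widehat S$ of at most $n/10$ indices, then $\Pr(\iota\notin\widehat S)\ge1/2$.*

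*Proof:* Take $c_1\le1/400$. We treat $N/n\ge C_0$ and $N/n<C_0$ separately, where $C_0$ is a large constant that does not depend on $c_1$.

*1) $N/n\ge C_0$.* Put $\nu=\mu^2/n$, $\beta=10\mu^2$ and $\pi_0=\mathcal N(0,\nu I)$. The vectors $X_i=\mu d_i$ are i.i.d. from $\pi_0$. We compare their empirical distribution $\pi$ with $\pi_0$, uniformly over procedures.

Fix $D$ and a procedure. Let $\mathbb P_*$ be the joint law of the signal and the transcript (rows, observations and internal randomness) when $x$ is drawn afresh from $\pi_0$. Put $B=A^TA$, $u=A^Ty$ and $\Sigma=(\nu^{-1}I+B)^{-1}$. The posterior is $\mathcal N(\Sigma u,\Sigma)$. For a fixed signal $x$, the transcript has density $e^{f(x)}$ relative to its law under $\mathbb P_*$, where
$$f(x)=\langle u,x\rangle-\tfrac12x^TBx-\psi,\qquad\psi=\tfrac12u^T\Sigma u-\tfrac12\log\det(I+\nu B).$$

The law of total variance gives $\mathbb E_*\|\Sigma u\|^2=\mathbb E_*\operatorname{tr}(\nu I-\Sigma)\le10n\nu^2$. Since $\|\Sigma^{-1}\|\le(1+\beta)/\nu$, we get $\mathbb E_*\|u\|^2\le10n(1+\beta)^2$. So the event
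$$\mathcal G=\{\|u\|^2\le100n(1+\beta)^2\}$$
has $\mathbb P_*(\mathcal G)\ge0.9$. On this event $|\psi|\le5(1+\beta)^3$.

The Gaussian relative entropy formula gives $\mathbb E_*f(x)=\frac12\mathbb E_*\log\det(I+\nu B)\le\beta/2$. Also $\mathbb E_*\max\{-f(x),0\}\le\mathbb E_*e^{-f(x)}=1$. With $t_0=10(1+\beta)$, Markov's inequality gives $\mathbb P_*(f(x)>t_0)\le0.1$.

Let $\mathcal F$ be the class of all functions $\langle u,x\rangle-\frac12x^TBx-\psi$ with
$$\|u\|^2\le100n(1+\beta)^2,\qquad B\succeq0,\qquad\operatorname{tr}B\le10n,\qquad|\psi|\le5(1+\beta)^3.$$
This class depends on neither $D$ nor the procedure. Put $\varphi(t)=\min\{e^t,e^{t_0}\}$, which is $e^{t_0}$-Lipschitz, and
$$Z=\sup_{f\in\mathcal F}\int\varphi(f)\,d(\pi_0-\pi)\ge0.$$
For independent random signs $\varepsilon_i$, the symmetrization and contraction inequalities [19] give
$$\mathbb E_DZ\le2e^{t_0}\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\varepsilon_if(X_i)\le Ce^{t_0}(1+\beta)^3\sqrt{n/N}.$$
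The last step bounds the three terms of $f$ separately, using
$$\mathbb E\Big\|\frac1N\sum_i\varepsilon_iX_i\Big\|\le\frac{\mu}{\sqrt N},\qquad\mathbb E\Big\|\frac1N\sum_i\varepsilon_iX_iX_i^T\Big\|\le C\nu\sqrt{\frac nN},\qquad\mathbb E\Big|\frac1N\sum_i\varepsilon_i\Big|\le\frac1{\sqrt N}.$$
The middle estimate is the symmetrized Gaussian sample covariance bound for $N\ge n$ [19, Thm. 4.7.1].

Now $e^{t_0}\le e^{10}(eN/n)^{1/4}$ and $\beta\le\Lambda$. For $C_0$ large we therefore have $\mathbb E_DZ\le1/40$ and $e^{t_0}n/N\le1$. Thus $Z\le0.1$ with probability at least $3/4$. For such $D$, and every procedure,
$$\begin{aligned}\Pr(\iota\notin\widehat S)&=\mathbb E_*\frac1N\sum_{i\notin\widehat S}e^{f(X_i)}\ \ge\ \mathbb E_*\Big[\mathbf 1_{\mathcal G}\int\varphi(f)\,d\pi\Big]-0.1\\&\ge\mathbb E_*\Big[\mathbf 1_{\mathcal G}\int\varphi(f)\,d\pi_0\Big]-0.2\ \ge\ \mathbb P_*\big(\mathcal G,\ f(x)\le t_0\big)-0.2\ \ge\ 0.6.\end{aligned}$$

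*2) $N/n<C_0$.* Since $\mathbb E\|D\|\le2\sqrt{N/n}$, we have $\|D\|^2\le64N/n$ with probability at least $3/4$. Let $\mathbb P_x$ denote the law of the transcript under signal $x$. Then
$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\mu d_i})=\frac{\mu^2}{2N}\mathbb E_0\|AD\|_F^2\le320\mu^2.$$
For $c_1$ small in terms of $C_0$, Pinsker's inequality makes the average total variation distance at most $0.1$. Hence $\Pr(\iota\in\widehat S)\le\mathbb E_0|\widehat S|/N+0.1\le0.2$. ∎

The last lemma serves Theorems 3 and 4.

**Lemma 5.** *Let $K\subseteq\mathbb R^n$ be nonempty, closed, symmetric and convex. Suppose numbers $\gamma_j\ge1$ satisfy $\delta(\gamma_jK\cap H)\le5n4^{-j}$ in every subspace $H$, and define $\Gamma$ by (4). Suppose a vector $v$ is known for which*
$$\|x-v\|\le12\Delta,\qquad\sup_{u\in K}\langle u,x-v\rangle\le12\Delta.\tag{9}$$
*For any $\eta>0$, without knowing $\Delta$, one can spend expected energy at most $C\eta n$ and obtain*
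$$\mathbb E\|\widehat x-x\|^2\le\Delta^2/4+C\Gamma^2/\eta.$$
*The expected number of measurements is at most $C\log(en)\big(\sum_{j\le\lceil\log_4n\rceil}\gamma_j\big)^2$.*

*Proof:* Subtracting $Av$ from the observations lets us measure $r=x-v$. Put $n_j=n4^{-j}$ and $g_j=\gamma_0+\dots+\gamma_j$. Let $k\ge0$ be least with $n_k\le g_k^2$, so that $k\le\lceil\log_4n\rceil$. Starting from $W_0=\mathbb R^n$, for $j<k$ set
$$W_{j+1}=\mathrm{Refine}(W_j,\gamma_jK\cap W_j,\eta2^j,m),\qquad m=\lceil C_2g_{k-1}^2\rceil,$$
where $C_2$ is a large constant. Then measure $r$ along an orthonormal basis of $W_k$, with energy $\eta2^k$ per vector. Add the least-squares estimate of $P_{W_k}r$ to $v$.

For $j<k$ we have $m\le2C_2n_j$. By (7), Jensen's inequality and induction, $\mathbb E\dim W_j\le64(5+2C_2)n_j$ for $j\le k$. This gives the bounds on energy and measurements. It also bounds the variance of the last step by $Cg_k^22^{-k}/\eta\le C\Gamma^2/\eta$.

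By (6) and (9), the discarded part satisfies
$$\mathbb E\|r-P_{W_k}r\|^2=\sum_{j<k}\mathbb E\langle r,P_{W_j\ominus W_{j+1}}r\rangle\le\sum_{j<k}96\Delta\gamma_j\left(\frac{2^{-j/2}}{\sqrt\eta}+\frac{12\Delta}{\sqrt m}\right)\le\frac{96\Delta\Gamma}{\sqrt\eta}+\frac{1152\Delta^2}{\sqrt{C_2}}.$$
For $C_2$ large, this is at most $\Delta^2/4+C\Gamma^2/\eta$. ∎

### B. Proof of Theorem 1

It suffices to take $\alpha=1$ and prove the theorem with energy $Cn$. Indeed, a general $\alpha$ multiplies the energy by $\alpha$ and the effective noise variance by $1/\alpha$. We will use the bound $2^Q\le2\ell(1)/\Lambda\le2\min\{M,\log(en)\}$.

*1) Energy.* Lemma 3 gives $\delta(K_H(\lambda_{j,p}))\le5n16^{-(j+p)}$ for every $H$. Since $16^{j+p}\le2^{8Q}\le Cn$, we also have $m_{j,p}\le Cn16^{-(j+p)}$. By (7), step $(j,p)$ retains expected dimension at most $Cn4^{-(j+p)}$. Summing over $p$ shows that $\mathbb E\dim W_j\le Cn4^{-j}$ for all $j$. The total expected energy is therefore at most
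$$2n+\sum_{j,p}2^{j-p}\,\mathbb E\dim W_j+\sum_j2^j\,\mathbb E\dim W_j\le Cn.$$

*2) Measurements.* The refinements take at most $3Q(Q+1)+C_1M\sum_{j,p}(j+p+1)^{-3}\le CM$ rows. The estimates $\widetilde x$ and $\widetilde x_{\bar q}$, and the final measurement of $U$, take at most $CM$ more.

For $j>\bar q$ we have $\ell(s_j)\ge r_j\ell(\bar s)$, where $r_j=2^{j-1-\bar q}$. Now $s\ell(s)=eN\ell(s)e^{-\ell(s)}$, and $te^{-t}$ decreases for $t\ge1$. Hence $s_j\ell(s_j)\le Mr_je^{1-r_j}$. These terms sum to at most $CM$.

*3) Error.* Fix $s\le\bar s$, and choose $v\in V_S$ with $|S|\le s$ and $\|x-v\|=\epsilon=\epsilon_s(x)$. Put $R^2=\epsilon^2+s\Lambda$. The last step of the algorithm gives
$$\mathbb E\|\widehat x-x\|^2\le\mathbb E\operatorname{dist}(x,U)^2+(Q+2)^2/n,$$
and the second term is at most $C$. So it suffices to show that $\mathbb E\operatorname{dist}(x,U)^2\le CR^2$.

Let $L=\ell(s)/\Lambda$. If $L\le2$, this follows from Lemma 1, since $\widetilde x\in U$. Assume $L>2$ and put $q=q(s)$. Then $2^{q-1}<L\le2^q$ and $\bar q\le q\le Q$. Define
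$$\phi_{j,p}=\mathbb E\big[\|P_{H_{j,p}}x\|^2+\|P_{H_{j,p}}v\|^2\big].$$
Every $H_{j,p}$ is orthogonal to $\widetilde x$, so Lemma 1 gives
$$\phi_{j,p}\le\mathbb E\|x-\widetilde x\|^2+\mathbb E\|v-\widetilde x\|^2\le C2^qR^2.\tag{10}$$

For any orthogonal projector $P$,
$$\|Px\|^2+\|Pv\|^2=\|P(x-v)\|^2+2\langle v,Px\rangle.$$
Condition on the history before step $(j,p)$, and write $H=H_{j,p+1}$. By (6) and (3), the conditional mean of $\langle v,P_{H_{j,p}}x\rangle$ is at most
$$8\sqrt{\lambda_{j,p}s}\ \|P_Hv\|\left(2^{(p-j)/2}+\frac{\|P_Hx\|}{\sqrt{m_{j,p}}}\right).$$
Taking expectations, we obtain
$$\phi_{j,p}\le\mathbb E\|P_{H_{j,p}}(x-v)\|^2+a_{j,p}\sqrt{\phi_{j,p+1}}+b_{j,p}\,\phi_{j,p+1},\tag{11}$$
where
$$a_{j,p}^2=256\lambda_{j,p}s\,2^{p-j}\le Cs\Lambda(1+j)(1+p)2^{p-j},\qquad b_{j,p}=8\sqrt{\lambda_{j,p}s/m_{j,p}}.$$

We next bound $b_{j,p}$ for $j<q$ and $p\le q$. Since $s\ell(s)$ increases in $s$, we have $M/(s\Lambda)\ge L>2^{q-1}$. Since $\Lambda\ge1$ and $L>2$, we also have $n/(s\Lambda)=e^{\Lambda(L-1)}/\Lambda\ge e^{L-1}$. Therefore
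$$m_{j,p}\ge C_1s\Lambda\min\left\{\frac{2^{q-1}}{(2q+1)^3},\ \frac{\exp(2^{q-1}-1)}{16^{2q}}\right\}\ge c\,C_1q^3s\Lambda,$$
with $c$ independent of $C_1$. Since $\lambda_{j,p}\le56q\Lambda$, a large enough $C_1$ ensures $b_{j,p}\le1/(8q)$.

Using $a\sqrt\phi\le2a^2+\phi/8$ in (11), we find for these $j$ and $p$ that
$$\phi_{j,p}\le\epsilon^2+2a_{j,p}^2+\tfrac14\phi_{j,p+1}.$$
Iterating from $p=q$ down to $p=1$, and using (10), gives
$$\phi_{j,1}\le\sum_{p=1}^q4^{1-p}\big(\epsilon^2+2a_{j,p}^2\big)+C2^{-q}R^2\le CR^2.$$

Now sum (11), with $p=0$, over $j<q$. The spaces $H_{j,0}$ are mutually orthogonal and their sum is $W_0\ominus W_q$. In particular, the approximation error is counted only once:
$$\mathbb E\|P_{W_0}x-P_{W_q}x\|^2\le\sum_{j<q}\phi_{j,0}\le\epsilon^2+CR\sum_{j<q}a_{j,0}+CR^2\sum_{j<q}b_{j,0}\le CR^2.$$

Since $s\le s_q$, Lemma 1 gives
$$\mathbb E\|\widetilde x_q-P_{W_q}x\|^2\le C\big(\epsilon^2+2^{-q}s\ell(s)\big)\le CR^2.$$
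Finally, $x-P_{W_0}x$ is a multiple of $\widetilde x$, so it lies in $U$. Hence $\operatorname{dist}(x,U)\le\|P_{W_0}x-\widetilde x_q\|$, and the last two displays complete the proof. ∎

### C. Proof of Theorem 2

By the Gaussian restricted isometry bound [17, Ch. 9], there is $c_2\in(0,1/10)$ with the following property. If $k\ell(k)\le c_2n$, then with probability at least $3/4$, every $2k$-sparse $h$ satisfies $\|Dh\|\ge\|h\|/2$.

Suppose first that $\ell(1)\le c_2n$. Let $k\le n$ be the largest integer with $k\ell(k)\le c_2n$, so that $k\le n/10$. With probability at least $1/2$, the dictionary has both this property and that of Lemma 4. Fix such a $D$.

For $s\le k$, draw independent uniform indices $\iota_1,\dots,\iota_s$. Let $x=D\theta$, where $\theta_i=\mu\cdot\#\{t:\iota_t=i\}$. Given $\widehat x$, let $\widehat\theta$ be an $s$-sparse minimizer of $\|D\theta'-\widehat x\|$, with support $\widehat S$. Then
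$$\mu^2\,\#\{t:\iota_t\notin\widehat S\}\le\|\widehat\theta-\theta\|^2\le4\|D\widehat\theta-x\|^2\le16\|\widehat x-x\|^2.$$

An observer with access to $\mu d_{\iota_t}$ alone can simulate the procedure, by drawing the other indices and adding their contribution to each observation. Let this observer stop and output the empty list if the energy is about to exceed $10n$. That has probability at most $1/10$, by Markov's inequality. Lemma 4 therefore gives $\Pr(\iota_t\notin\widehat S)\ge2/5$, and the risk is at least $c_1s\Lambda/40$.

For $s>k$, use the bound for $k$. Put $t=n/(k+1)$. Maximality of $k$ gives $\Lambda+\log t>c_2t$, so $t\le C\Lambda$. Thus $k\Lambda\ge cn$, as required.

Now suppose that $\ell(1)>c_2n$. If $n$ exceeds a suitable constant, apply the preceding argument to the first $N'=\lfloor e^{c_2n-1}\rfloor$ atoms. Then $\log(eN'/n)\ge c_2n/2$, so the risk is at least $cn$ already for $s=1$.

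For bounded $n$, use the two signals $\pm d_1/(2\sqrt n\|d_1\|)$. Their transcripts have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The risk is then at least $c/n$, which suffices because $n$ is bounded. ∎

### D. Proofs of Theorems 3 and 4

In each case we show how to turn any estimate $\widehat x$ into a vector $v$ that satisfies (9) with $\Delta=\|\widehat x-x\|$. We then apply Lemma 5 for $i=1,\dots,T$, with $\eta_i=c2^{i-T}$. For small $c$, the total expected energy is at most $n/2$. The resulting estimates satisfy
$$\mathbb E\|\widehat x^{(T)}-x\|^2\le4^{-T}\mathbb E\|\widehat x^{(0)}-x\|^2+C\Gamma^2\sum_{i=1}^T2^{i-T}.\tag{12}$$

*1) Theorem 3.* Take $K=\{u:\|u\|_*\le1\}$, and let $v$ be a point of $\mathcal X$ nearest to $\widehat x$. Then $\sup_{u\in K}\langle u,x-v\rangle\le\|x-v\|\le2\Delta$, which gives (9).

Talagrand's inequality [20] bounds the squared quadratic Wasserstein distance to a standard Gaussian measure by twice the relative entropy. Apply it to the Gaussian measure on $H$ conditioned on $\gamma_jK$. This gives
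$$\delta(\gamma_jK\cap H)\le2\log\frac1{\Pr(P_Hz\in\gamma_jK)}.$$
Anderson's inequality [21] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Conditioning on $z-P_Hz$, it gives
$$\Pr(P_Hz\in\gamma_jK)\ge\Pr(z\in\gamma_jK)\ge\exp(-n4^{-j}).$$
So Lemma 5 applies. Obtain $\widehat x^{(0)}$ by least squares from $A=I/\sqrt2$, which has energy $n/2$ and error $2n$. Then (12), with $T=\lceil\log_4n\rceil$, proves the theorem.

*2) Theorem 4.* Put $k=\kappa^2s$, and take
$$K=\{u:\|D^Tu\|_\infty\le k^{-1/2}\},\qquad\gamma_j=\sqrt{8k(\Lambda+2j)}.$$
Since $\|d_i\|\le1$, the set $\gamma_jK\cap H$ contains $K_H(8(\Lambda+2j))$. Lemma 3 then gives $\delta(\gamma_jK\cap H)\le5n4^{-j}$. Also $\Gamma^2\le Ck\Lambda$.

Let $\widehat\theta$ minimize $\|\theta'\|_1+2\sqrt k\,\|\widehat x-D\theta'\|$. Put $v=D\widehat\theta$, $h=\widehat\theta-\theta$ and $S=\operatorname{supp}\theta$. Comparing the objective at $\widehat\theta$ and at $\theta$ gives
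$$\|h_{S^c}\|_1+2\sqrt k\,\|Dh\|\le\|h_S\|_1+4\sqrt k\,\Delta.$$
Together with (5), this yields
$$\|h_S\|_1\le\tfrac12\|h_{S^c}\|_1+\sqrt k\,\|Dh\|\le4\sqrt k\,\Delta.$$
Hence $\|x-v\|\le4\Delta$ and $\|h\|_1\le12\sqrt k\,\Delta$, which imply (9).

Starting from $\widehat x^{(0)}=0$, (12) gives the error bound, and Lemma 5 gives the measurement count. Each of the $T$ passes solves one square-root LASSO problem and performs at most $\lceil\log_4n\rceil$ refinements. Each refinement is one LASSO problem, as explained in Section II. ∎
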